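\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\noi}{\noindent}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Nonanticipative and Classical Rate Distortion Functions of Smooth Torus Maps with Small Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives the small-noise asymptotics of the Nonanticipative Rate Distortion Function (NRDF) and the classical RDF of the nonlinear Markov source $X_t=f(X_{t-1})+\ep W_t$. Here $f$ is a map of the $p$-dimensional torus, the noise is standard Gaussian, and distortion is squared error. Limits are taken along sequences on which the stationary law converges. For every $C^1$ map and distortion $D=\ep^2\delta$, the RDF converges to reverse water-filling over the density of states of the linearized dynamics, and the NRDF converges to a convex log-determinant program. Among small distortions, the Rate Loss (RL) due to nonanticipation is confined to this scale, and for $\ep^2\ll D\ll1$ deterministic causal codes attain the classical RDF asymptotically. For $C^{1+\alpha}$ maps we give a necessary and sufficient condition under which each function equals, asymptotically and uniformly in $D$, its limit above plus the noiseless RDF minus the mean sum of positive Lyapunov exponents. The condition holds for expanding maps and Anosov diffeomorphisms. It also holds for every volume-preserving $C^{1+\alpha}$ map, with no hyperbolicity or ergodicity assumption.
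\end{abstract}

\section{Introduction}

This paper concerns the NRDF \cite{gp}, the version of the classical RDF in which the reproduction may not anticipate the source. Stavrou, Kourtellaris and Charalambous \cite{skc} used it to study the RL of causal codes \cite{ng} for two examples, the binary symmetric Markov source and the linear Gauss--Markov source. Such a comparison needs both functions. For linear Gaussian sources the RDF is given by reverse water-filling \cite{gray,ha}. The NRDF is the log-determinant program of \cite{tkpm}, on which water-filling of the prediction error is in general only an upper bound \cite{stt}.

Much less is known for nonlinear dynamics. The NRDF is within a logarithmic term of the zero-delay rate \cite{ack}, but this does not evaluate it. There are high-resolution results for a fixed source \cite{lz}, and entropy characterizations of the rate needed for arbitrarily small estimation error \cite{ky}. Gaspard and Wang \cite{gw} argued on physical grounds that the RDF of a noisy chaotic system has a plateau at the Kolmogorov--Sinai entropy, and rises logarithmically once the noise is resolved. Kifer \cite{kifer} recovered the entropy of a hyperbolic attractor from its random perturbations. To our knowledge, the transition at the noise level has not been determined for either function, and the plateau has not been established for general volume-preserving maps.

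For a fully observed torus map with additive Gaussian noise of covariance $\ep^2I$ and squared error distortion, we obtain the following results as $\ep\to0$ along any sequence on which the stationary law converges.

\smallskip
\noi{\bf (R1)} The exact limits $\cR(\delta)$ of the RDF and $\cR^{na}(\delta)$ of the NRDF at distortion $\ep^2\delta$, for every $C^1$ map (Theorem~\ref{th:noise}).

\noi{\bf (R2)} The difference of the two functions at all small distortions, for every $C^1$ map. It vanishes far below and far above the noise level. Far above it, so does the RL of deterministic causal codes (Theorem~\ref{th:away} and Corollary~\ref{cor:rl}).

\noi{\bf (R3)} For $C^{1+\alpha}$ maps, a necessary and sufficient condition for the expansions
\begin{equation}\label{eq:main}
R_\ep(D)=R_0(D)+\cR(D/\ep^2)-\Lambda+o(1),\qquad
R^{na}_\ep(D)=R_0(D)+\cR^{na}(D/\ep^2)-\Lambda+o(1)
\end{equation}
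to hold uniformly in $D>0$ (Theorem~\ref{th:all}). Here $\Lambda$ is the mean sum of the positive Lyapunov exponents, and $R_0$ is the RDF of the noiseless system, which we do not evaluate further. The condition holds for all volume-preserving, expanding and Anosov maps of this class (Theorem~\ref{th:suff}).

\noi{\bf (R4)} A closed form for $\cR^{na}$, valid for small $\delta$ in general, and for all $\delta$ if the derivative of the map contracts no vector (Theorem~\ref{th:closed}).

\smallskip
The main difficulty is in (R3). Linearization controls a bounded number of steps near the noise level, whereas the plateau spans about $\log(1/\ep)$ scales. We use the relation between information and estimation error \cite{gsv} to bound the information gained at each scale by the error of a linearized denoiser, and show that these errors have a small sum. The denoiser is a regularized form of the Newton step used in noise reduction by shadowing \cite{fs}. We also borrow the block lower bounds of \cite{wz}, the Thouless formula \cite{cs}, and the comparison of lengths $n$ and $2n$ used for Lyapunov exponents in \cite{gs}.

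\section{NRDF of a Noisy Map and of Its Tangent Source}

This section defines the source, its rate functions, and their limiting forms.

\noi{\bf Notation.} Logarithms are natural and $h(\cdot)$ is differential entropy. The torus $\T=\mathbb{R}^p/\mathbb{Z}^p$ carries the flat distance $d$. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$. The letter $C$ denotes constants depending only on $f$, and $C_n$ may also depend on $n$.

\noi{\bf Source Distribution.} The following assumptions hold throughout.

{\bf (A1)} The map $f:\T\to\T$ is $C^1$, and $\{X_t^\ep:t\in\mathbb{Z}\}$ is the stationary Markov chain
\[
X^\ep_t=f(X^\ep_{t-1})+\ep W_t,\qquad W_t\ \text{IID}\ N(0,I_p).
\]
Its transition density is positive and continuous, so its marginal $\mu_\ep$ is unique.

{\bf (A2)} The noise level $\ep$ tends to zero along a sequence on which $\mu_\ep\to\mu$ weakly.

\noi By compactness, every sequence has a subsequence satisfying (A2). The limit $\mu$ is $f$-invariant. Let $X^0$ be the two-sided stationary process with marginal $\mu$ and $X^0_t=f(X^0_{t-1})$. The finite-dimensional laws of $X^\ep$ converge to those of $X^0$. We write $X$ for $X^\ep$ when no confusion arises, and put $a=\max\{2,\sup\|Df\|\}$.

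By the multiplicative ergodic theorem \cite{ruelle79}, for $\mu$-almost every $x$ there are exponents $\lambda_i(x)\in[-\infty,\log a]$ and an orthonormal basis $\{v_i\}$ such that both $\frac1n\log\sigma_i(Df^n(x))$ and $\frac1n\log\|Df^n(x)v_i\|$ tend to $\lambda_i(x)$. Put
\[
\Lambda=\int\sum_{i=1}^p\lambda_i^+\,d\mu .
\]
Ruelle's inequality \cite{ruelle78} states that the Kolmogorov--Sinai entropy satisfies $h_\mu(f)\le\Lambda$.

\noi{\bf Reproduction Distribution.} A kernel from $X_1^N$ to $Y_1^N\in\T^N$ is \emph{admissible} at level $D$ if $\sum_{t=1}^N\E\,d(X_t,Y_t)^2\le ND$. It is \emph{nonanticipative} if, for each $t$, the conditional law of $Y_1^t$ depends only on $X_1^t$. It is a \emph{causal code} if each $Y_t$ is a deterministic function of $X_1^t$.

\begin{definition}(Rate functions)
For $\ep\ge0$ and $D>0$, the RDF is $R_\ep(D)=\lim_N\frac1N\inf I(X_1^N;Y_1^N)$, with the infimum over admissible kernels. The NRDF $R^{na}_\ep(D)$ is the same limit over admissible nonanticipative kernels. The rate of causal codes is $r^c_\ep(D)=\lim_N\frac1N\inf H(Y_1^N)$, over admissible causal codes.
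\end{definition}

By subadditivity these limits exist and are infima over $N$. We have $R_\ep\le R_\ep^{na}\le r^c_\ep$, and the first two functions are finite, convex and nonincreasing. Quantizing with a fine partition gives
\begin{equation}\label{eq:ruelle}
R_0(D)\le h_\mu(f)\le\Lambda .
\end{equation}

\noi{\bf Additive Test Channel.} Let $Z_t=X_t+rV_t\in\T$, with $V_t$ IID $N(0,I_p)$ and independent of everything else. Put $J_\ep(r)=\lim_N\frac1NI(X_1^N;Z_1^N)$. For all $\ep\ge0$ and $r,D>0$,
\begin{equation}\label{eq:J}
R^{na}_\ep(pr^2)\le J_\ep(r)\le R_\ep(D)+\frac{D}{2r^2}.
\end{equation}
The first bound holds because $Z$ is a nonanticipative reproduction. For the second, use $I(X;Z)\le I(X;Y)+I(X;Z|Y)$. The relative entropy between the laws of $x+rV_t$ and $y+rV_t$ is at most $d(x,y)^2/2r^2$, which bounds the last term.

\noi{\bf Tangent Source.} For $x\in\T^n$ define the $np\times np$ matrix $L(x)$ by
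\[
(L(x)\xi)_1=\xi_1,\qquad (L(x)\xi)_t=\xi_t-Df(x_{t-1})\xi_{t-1},\quad t\ge2.
\]
It has determinant one and norm at most $1+a$. Put $L_n^\ep=L(X_1^\ep,\ldots,X_n^\ep)$, $A^\ep_t=Df(X^\ep_t)$ and $A_t=A_t^0$. Applying $(L^\ep_n)^{-1}$ to an independent standard Gaussian vector gives, conditionally on the orbit, a time-varying Gauss--Markov source. We call it the tangent source.

Away from the two ends, each diagonal block of $(L_n^{\ep\top}L_n^\ep)^k$ is a fixed continuous function of finitely many neighbouring samples. By the method of moments, $\frac1n\E\sum_i\delta_{\sigma_i(L_n^\ep)}$ therefore converges weakly to a measure $\kappa_\ep$ of mass $p$ on $[0,1+a]$, the \emph{density of states}. For the same reason $\kappa_\ep\to\kappa:=\kappa_0$ weakly. Define
\[
G_n^\ep(s)=\tfrac12\E\log\det(L_n^{\ep\top}L_n^\ep+s^2I),\qquad
\Gamma_\ep(s)=\tfrac12\int\log(\sigma^2+s^2)\,\kappa_\ep(d\sigma).
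\]
Then $G_n^\ep(0)=0$. For fixed $s>0$ we have $G_n^\ep(s)/n\to\Gamma_\ep(s)$ and $\Gamma_\ep(s)\to\Gamma_0(s)$.

\begin{lemma}\label{lem:spec}
Let $b^\ep_{i,n}=\sigma_i(A^\ep_{n-1}\cdots A^\ep_1)$. For every $\ep\ge0$,
\begin{align}
\max\{G_n^\ep(s),\,G^\ep_{2n}(s)-G_n^\ep(s)\}&\le n\Gamma_\ep(s),&& s>0,\label{eq:incr}\\
G_n^\ep(s')-G_n^\ep(s)&\ge\frac12\E\sum_{i=1}^p\log\frac{1+(s'b^\ep_{i,n})^2}{1+(s\,b^\ep_{i,n})^2},&&0\le s<s'.\label{eq:corner}
\end{align}
Moreover, the Thouless formula $\int\log\sigma\,d\kappa=\Gamma_0(0+)=\Lambda$ holds.
\end{lemma}

\begin{proof}
The quantity $G_n^\ep(s)$ is the information between the tangent source $\xi$ and $s\xi+V$, given the orbit. By the chain rule its $t$th increment is $\frac12\E\log\det(I+s^2\Pi_t)$, where
\begin{equation}\label{eq:ric}
\Pi_1=I,\qquad \Pi_{t+1}=A_t^\ep(\Pi_t^{-1}+s^2I)^{-1}A_t^{\ep\top}+I .
\end{equation}
This recursion is monotone and $\Pi_2\succeq I$. By stationarity the increments are nondecreasing, so they increase to $\Gamma_\ep(s)$. This proves (\ref{eq:incr}).

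Since $\det L_n^\ep=1$, the left side of (\ref{eq:corner}) is the expression on the right, summed instead over all singular values of $(L_n^\ep)^{-1}$. Each summand is nonnegative and increasing in the singular value. As $A^\ep_{n-1}\cdots A^\ep_1$ is a submatrix of $(L^\ep_n)^{-1}$, (\ref{eq:corner}) follows.

Taking $s=0$ in (\ref{eq:corner}) and letting $n\to\infty$ gives $\Gamma_0(s')\ge\Lambda$. For the reverse bound, apply Fischer's inequality to $L_{kn}^0L_{kn}^{0\top}+s^2I$ with $k$ diagonal blocks. With $B=(A_0^\top,0,\ldots,0)^\top$ it gives
\[
\Gamma_0(0+)\le\frac1{2n}\E\log\det(L_n^0L_n^{0\top}+BB^\top)
=\frac1{2n}\int\log\det\Big(\sum_{t=0}^n(Df^t)^\top Df^t\Big)d\mu .
\]
By Hadamard's inequality the last determinant is at most $\prod_i\sum_{t\le n}\|Df^tv_i\|^2$. Bounded convergence gives $\Gamma_0(0+)\le\Lambda$. Monotone convergence identifies $\Gamma_0(0+)$ with $\int\log\sigma\,d\kappa$.
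\end{proof}

For $P\succ0$ put
\[
\Psi(A,P)=\tfrac12\log\det(A^\top A+P^{-1})=\tfrac12\log\det(APA^\top+I)-\tfrac12\log\det P .
\]
The function $P\mapsto\log\det(P+K)-\log\det P$ is convex for $K\succeq0$ \cite{dc}. Hence $\Psi(A,\cdot)$ is convex for invertible $A$, and by continuity for all $A$. Let $\theta$ be the shift on orbits.

\begin{definition}(Tangent rate functions)
For $\delta>0$,
\begin{align}
\cR(\delta)&=\inf\Big\{-\tfrac12\int\log\phi\,d\kappa:\ 0<\phi(\sigma)\le\sigma^{-2},\ \int\phi\,d\kappa\le\delta\Big\},\label{eq:R}\\
\cR^{na}(\delta)&=\inf\Big\{\E\,\Psi(A_0,P_0):\ 0\prec P_1\preceq A_0P_0A_0^\top+I\ \text{a.s.},\ \E\tr P_0\le\delta\Big\},\label{eq:Rna}
\end{align}
where $P_t=P(\theta^tX^0)$ for a measurable matrix-valued function $P$.
\end{definition}

Both functions are finite, convex and nonincreasing, hence continuous. Problem (\ref{eq:R}) is reverse water-filling, because
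\begin{equation}\label{eq:wf}
\phi_\nu(\sigma):=\min\{\nu,\sigma^{-2}\}\quad\text{minimizes}\quad-\log u+u/\nu\quad\text{over}\quad0<u\le\sigma^{-2}.
\end{equation}
Put $\delta_*=\int\sigma^{-2}d\kappa\in(0,\infty]$. For $\delta<\delta_*$ the minimizer is the $\phi_\nu$ with $\int\phi_\nu\,d\kappa=\delta$. For $\delta\ge\delta_*$ we have $\cR(\delta)=\Lambda$. In all cases $\cR(\delta)\downarrow\Lambda$ as $\delta\to\infty$.

Next, start (\ref{eq:ric}), with $\ep=0$, from $I$ at time $-k$, and let $k\to\infty$. The iterates increase to a bounded stationary solution $\Pi_t$. Then $P_t=(\Pi_t^{-1}+s^2I)^{-1}$ is feasible in (\ref{eq:Rna}) for $\delta=p/s^2$, with cost $\Gamma_0(s)$. Thus
\begin{equation}\label{eq:inf}
\lim_{\delta\to\infty}\cR^{na}(\delta)\le\Lambda .
\end{equation}

\section{Asymptotics of NRDF and Properties}

We treat first distortions of the order of the noise, then all small distortions, and then all distortions. When $N=kn$, block $j$ consists of the times $jn+1,\ldots,jn+n$, for $0\le j<k$.

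We use one elementary bound twice. Let $U$ be discrete, let $T$ be a nonnegative integer variable, and suppose $U$ has at most $\mathcal N(t)$ possible values given $Y$ and $T=t$. Then
\begin{equation}\label{eq:count}
H(U|Y)\le H(T)+\E\log\mathcal N(T)\le1+\log(1+\E T)+\E\log\mathcal N(T).
\end{equation}

\subsection{Distortion at the Noise Level}

Let $\psi:\T\to\mathbb{R}^p$ be the $1$-Lipschitz map $\psi(x)_i=\sin(2\pi x_i)/2\pi$.

\begin{lemma}(Linearization)\label{lem:lin}
Fix $n$. Suppose $X_1^\ep=U+\ep e$, with $\E\|e\|^4$ bounded as $\ep\to0$. One can draw a copy of $X^0$ given $U$, conditionally independently of everything else, so that the following holds. Put
\[
\xi=(L_n^0)^{-1}(e,W_2,\ldots,W_n),\qquad\zeta_t=\ep^{-1}\psi\big(X_t^\ep-f^{t-1}(U)\big).
\]
Then $X_t^\ep=f^{t-1}(U)+\ep\xi_t^\ep$ for $t\le n$, where $\xi^\ep-\xi\to0$ and $\zeta-\xi\to0$ in $L^2$.
\end{lemma}

\begin{proof}
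The law of $U$ tends to $\mu$, so we can couple with $d(U,X_1^0)\to0$ in probability. Define $\xi_1^\ep=e$ and $\xi^\ep_{t+1}=\bar A_t\xi_t^\ep+W_{t+1}$, where
\[
\bar A_t=\int_0^1Df\big(f^{t-1}(U)+u\ep\xi_t^\ep\big)du .
\]
This gives the stated representation of $X_t^\ep$. Since $\|\bar A_t\|\le a$, the fourth moments of $\xi^\ep$ are bounded. By uniform continuity, $\bar A_t-A_t\to0$ in probability. Induction and the Cauchy--Schwarz inequality give $\xi^\ep-\xi\to0$ in $L^2$. Finally, $\|\zeta_t-\xi_t^\ep\|\le C\ep\|\xi_t^\ep\|^2$.
\end{proof}

\begin{theorem}(Limits at the noise level)\label{th:noise}
Suppose (A1) and (A2) hold. Then, locally uniformly in $\delta\in(0,\infty)$,
\[
R_\ep(\ep^2\delta)\longrightarrow\cR(\delta),\qquad R^{na}_\ep(\ep^2\delta)\longrightarrow\cR^{na}(\delta).
\]
\end{theorem}

\begin{proof}
The functions are monotone and the limits are continuous, so pointwise convergence suffices.

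\emph{Step 1: reduction of the converse.} Fix $n$ and $\delta'>\delta$. Take a kernel of finite information, admissible at level $\ep^2\delta$, with $N=kn$. Let $W^{(j)}$ be the noise in block $j$, and let $U_j=f(X_{jn})$. Since $W^{(j)}$ is independent of $(X_0,W_1^{jn})$,
\[
I(X_1^N;Y_1^N)=I(X_0,W_1^N;Y_1^N)\ge\sum_jI(W^{(j)};Y_1^N|U_j).
\]
Choose $j$ uniformly at random and renumber its times as $1,\ldots,n$. Apply Lemma~\ref{lem:lin} with $U=U_j$ and $e=W_1$. Put $S=(j,U,X^0)$ and $\hat\xi_t=\ep^{-1}\psi(Y_t-f^{t-1}(U))$. Given $S$, the vector $\xi$ is the Gaussian tangent source along $X^0$. Also $\|\zeta_t-\hat\xi_t\|\le d(X_t,Y_t)/\ep$. Thus, for all small $\ep$, uniformly in $k$ and the kernel,
\begin{equation}\label{eq:red}
\frac1NI(X_1^N;Y_1^N)\ge\frac1nI(\xi;\hat\xi|S),\qquad\E\|\xi-\hat\xi\|^2\le n\delta'.
\end{equation}

\emph{Step 2: classical converse.} Given $X^0$, the principal components of $\xi$ have variances $\sigma_i^{-2}$, where $\sigma_i=\sigma_i(L_n^0)$. Let $u_i\le\sigma_i^{-2}$ be their minimum mean square errors from $(S,\hat\xi)$, conditionally on $X^0$. Since $\prod_i\sigma_i=1$, the Gaussian entropy bound and (\ref{eq:wf}) give
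\[
\frac1nI(\xi;\hat\xi|S)\ge-\frac1{2n}\E\sum_i\log u_i
\ge\frac1{2n}\E\sum_i\Big[-\log\phi_\nu(\sigma_i)+\frac{\phi_\nu(\sigma_i)}\nu\Big]-\frac{\delta'}{2\nu}.
\]
The bracket is continuous on $[0,1+a]$. Let $n\to\infty$. Choose $\nu$ as the water level for $\delta'$, or let $\nu\to\infty$ if $\delta'\ge\delta_*$. We obtain $\liminf R_\ep(\ep^2\delta)\ge\cR(\delta')$. Now let $\delta'\downarrow\delta$.

\emph{Step 3: nonanticipative converse.} The finite-horizon bound used here is that of \cite{tkpm}, and we include its short derivation. Let $\cF_t$ be generated by $(S,\hat\xi_1^t)$. By nonanticipation, $W_{t+1}$ is independent of $(\cF_t,\xi_1^t)$. Let $Q_t$ be the covariance of $\xi_t-\E[\xi_t|\cF_t]$ given $X^0$. Finite information implies $Q_t\succ0$, and
\begin{equation}\label{eq:Q}
Q_1\preceq I,\qquad Q_{t+1}\preceq A_tQ_tA_t^\top+I,\qquad\sum_t\E\tr Q_t\le n\delta'.
\end{equation}
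Given $\cF_t$, a linear estimate of $\xi_t$ from $\xi_{t+1}$ has mean error covariance $(Q_t^{-1}+A_t^\top A_t)^{-1}$, conditionally on $X^0$. Therefore
\[
h(\xi_{t+1}|\cF_t)-h(\xi_t|\cF_t)=h(W_{t+1})-h(\xi_t|\xi_{t+1},\cF_t)\ge\E\,\Psi(A_t,Q_t).
\]
Rearranging the sum in $I(\xi;\hat\xi|S)\ge\sum_t[h(\xi_t|\cF_{t-1})-h(\xi_t|\cF_t)]$ yields
\[
I(\xi;\hat\xi|S)\ge\sum_{t<n}\E\,\Psi(A_t,Q_t)-\tfrac12\E\log\det Q_n
\ge\sum_{t\le n}\E\,\Psi(A_t,Q_t)-\tfrac p2\log(1+a^2n\delta').
\]
Regard $Q_t$ as a function of the orbit and put $P=\frac1n\sum_{t=1}^nQ_t\circ\theta^{-t}$. By (\ref{eq:Q}), $P$ is feasible in (\ref{eq:Rna}) at level $\delta'$. By convexity and stationarity its cost is at most $\frac1n\sum_t\E\,\Psi(A_t,Q_t)$. Letting $n\to\infty$ and $\delta'\downarrow\delta$ in (\ref{eq:red}) gives $\liminf R_\ep^{na}(\ep^2\delta)\ge\cR^{na}(\delta)$.

\emph{Step 4: test channels for the tangent source.} We use $O=M\xi+V$ and $\hat\xi=FO$, where $V$ is standard Gaussian and the matrices $M,F$ are functions of $X^0$.

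In the classical case, take $\nu$ with $\int\phi_\nu\,d\kappa<\delta$. Let $M^2=(\nu^{-1}I-L_n^{0\top}L_n^0)^+$ with $M\succeq0$, and let $FO$ be the conditional mean of $\xi$. The error covariance has eigenvalues $\phi_\nu(\sigma_i)$. As $n\to\infty$, the distortion and information per sample tend to $\int\phi_\nu\,d\kappa$ and $-\frac12\int\log\phi_\nu\,d\kappa$.

In the nonanticipative case, take $P$ feasible at a level below $\delta$. Mixing it with a small multiple of $I$, which satisfies the matrix constraint, we may assume that $P^{-1}$ is bounded. Put $\Pi_t=A_{t-1}P_{t-1}A_{t-1}^\top+I$. Let $M$ be block diagonal with blocks $(P_t^{-1}-\Pi_t^{-1})^{1/2}$, and let $F$ be the Kalman filter. The filter starts from $I\preceq\Pi_1$, so its prediction and filtering covariances are at most $\Pi_t$ and $P_t$. The distortion per sample is thus at most $\E\tr P_0$. The information per sample is at most $\frac12\E\log(\det\Pi_0/\det P_0)=\E\,\Psi(A_0,P_0)$.

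In both cases $M$ and $F$ are bounded for fixed $n$. For large $n$ the distortion is below $\delta$, and the information can be made at most the claimed limit plus an arbitrarily small amount.

\emph{Step 5: realization on the nonlinear source.} In block $j$, let $U_j$ be the point nearest to $X_{jn+1}$ in the grid of spacing $1/\lceil\sqrt p/\ep\rceil$. Then $X_{jn+1}=U_j+\ep e$ with $\|e\|\le1$. Draw a fresh copy of $X^0$ as in Lemma~\ref{lem:lin}, and put
\[
O_j=M\zeta+V,\qquad Y_{jn+t}=f^{t-1}(U_j)+\ep(FO_j)_t .
\]
This kernel is nonanticipative in the second case of Step 4.

The noises $W_2,\ldots,W_n$ of the block are independent of $(e,X^0)$. Hence $\E[\xi\xi^\top|X^0]\preceq(L_n^{0\top}L_n^0)^{-1}$. By Lemma~\ref{lem:lin}, the distortion divided by $\ep^2$ is at most its value in Step 4 plus $o(1)$. The same holds for the information term
\[
h(O_j|X^0)-h(V)\le\tfrac12\E\log\det\big(I+M\,\E[\zeta\zeta^\top|X^0]\,M^\top\big).
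\]
The copy of $X^0$ carries no information about the source beyond $U_j$. The chain rule therefore gives
\[
I(X_1^N;Y_1^N)\le H(U_0)+\sum_{j\ge1}H(U_j|Y_{jn})+\sum_j\big[h(O_j|X^0)-h(V)\big].
\]
Finally, $\E\,d(U_j,f(Y_{jn}))\le C\ep(1+\sqrt{n\delta})$, and a ball of radius $t\ep$ contains at most $C(1+t)^p$ grid points. By (\ref{eq:count}), $H(U_j|Y_{jn})\le C\log(2+n\delta)$. Let $N\to\infty$, then $\ep\to0$, then $n\to\infty$.
\end{proof}

In particular $\cR\le\cR^{na}$, so by (\ref{eq:inf}) both functions decrease to $\Lambda$.

\subsection{Rate Loss Away from the Noise Level}

For the additive test channel, $Z_t-f(Z_{t-1})$ is the image in $\T$ of
\begin{equation}\label{eq:res}
\tilde g_t=\ep W_t+rV_t-r\Big(\int_0^1Df(X_{t-1}+urV_{t-1})\,du\Big)V_{t-1}.
\end{equation}
The entropy of the integer vector nearest to $rV_t$ tends to zero with $r$. Hence
\begin{equation}\label{eq:wrap}
h(rV_t\bmod\mathbb{Z}^p)=\tfrac p2\log(2\pi er^2)-o(1)\qquad(r\to0).
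\end{equation}

\begin{theorem}(Below and above the noise level)\label{th:away}
Suppose (A1) holds and $\ep\to0$.

(i) Uniformly in $0<D\le\ep^2$,
\[
\tfrac p2\log\frac{p\ep^2}D-o(1)\le R_\ep(D)\le R_\ep^{na}(D)\le\tfrac p2\log\Big(\frac{p\ep^2}D+1+a^2\Big)+o(1).
\]

(ii) If $D\to0$ and $D/\ep^2\to\infty$, then $r_\ep^c(D)-R_\ep(D)\to0$.
\end{theorem}

\begin{proof}
(i) A variable on $\T$ with mean square distance $v$ from zero has entropy at most $\frac p2\log(2\pi ev/p)$. The lower bound follows from $I(X;Y)\ge h(X_1^N)-\sum_th(X_t-Y_t)$ and (\ref{eq:wrap}). For the upper bound use (\ref{eq:J}) with $r^2=D/p$, together with $h(Z_t|Z_1^{t-1})\le h(Z_t-f(Z_{t-1}))$ and $\E\|\tilde g_t\|^2\le p(\ep^2+r^2+a^2r^2)$.

(ii) Fix $n$. Put $\rho=\frac12\sqrt{nD}$ and $d_n(x,x')^2=\sum_{t=0}^{n-1}d(f^tx,f^tx')^2$. Let $\mathcal S$ be a maximal $\rho$-separated set for $d_n$. In block $j$, map the first sample to its nearest point $U_j\in\mathcal S$ and output the orbit of $U_j$. This is a causal code. Its root mean square error per block is at most $\rho+C_n\ep$, which is eventually at most $\sqrt{nD}$.

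Let $Y$ be any admissible reproduction. The entropy of our code is at most
\[
I(X_1^N;Y_1^N)+\sum_jH(U_j|Y_1^N).
\]
Let $T_j$ be the $\ell_2$ distance between the orbit of $U_j$ and block $j$ of $Y$, divided by $\rho$ and rounded up. The average of $\E T_j$ over $j$ is at most $5$. Given $Y$ and $T_j=t$, the possible values of $U_j$ lie within $d_n$-distance $2t\rho$ of any one of them, say $x$.

Put $\|v\|_x^2=\sum_{u=0}^{n-1}\|Df^u(x)v\|^2\ge\|v\|^2$. By uniform continuity of the derivatives there is $\rho_n>0$, independent of $x$, such that
\[
\tfrac12\|v-v'\|_x\le d_n(x+v,x+v')\le\tfrac32\|v-v'\|_x\qquad\text{for }\|v\|,\|v'\|\le\rho_n .
\]
If $2t\rho\le\rho_n$, a volume comparison in this norm gives $\mathcal N(t)\le(1+12t)^p$. Otherwise $d\le d_n\le C_nd$ gives $\mathcal N(t)\le(1+C_nt)^p$. In both cases $\log\mathcal N(t)\le p\log(1+12t)+C_nt\rho$. By (\ref{eq:count}) and concavity,
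\[
r^c_\ep(D)\le R_\ep(D)+(C+C_n\rho)/n .
\]
Let $D\to0$ and then $n\to\infty$.
\end{proof}

\begin{corollary}(RL due to nonanticipation)\label{cor:rl}
Suppose (A1) and (A2) hold, and put $\mathcal L=\cR^{na}-\cR$. As $\ep\to0$ and $D\to0$ at any relative speed,
\[
R_\ep^{na}(D)-R_\ep(D)=\mathcal L(D/\ep^2)+o(1).
\]
Moreover, $\mathcal L(\delta)\to0$ both as $\delta\to0$ and as $\delta\to\infty$.
\end{corollary}

\begin{proof}
The bounds of Theorem~\ref{th:away}(i) pass to $\cR$ and $\cR^{na}$, and both functions tend to $\Lambda$ at infinity. This gives the two limits of $\mathcal L$. Now pass to subsequences on which $D/\ep^2$ converges in $[0,\infty]$, and apply Theorem~\ref{th:noise} or Theorem~\ref{th:away}.
\end{proof}

\subsection{The Plateau and the Complete Curves}

We now add a smoothness assumption.

{\bf (A3)} The derivative $Df$ is H\"older continuous with exponent $\alpha\in(0,1]$.

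\noi The next lemma bounds the information in the additive test channel, and its variation across scales, by the density of states along noisy orbits.

\begin{lemma}(Information between scales)\label{lem:den}
Suppose (A1) and (A3) hold. For $\ep\le r\le1$ put $\eta(r)=\max\{\ep/r,r^\alpha\}$.

(i) Let $0<c\le\frac12$ and $0<\tau<1$. For all small $\ep$,
\begin{equation}\label{eq:drop}
J_\ep(\ep/\tau)-J_\ep(\tau^{1/\alpha})\le\Big(1+\frac1\alpha\Big)\Big[\frac4c\big(\Gamma_\ep(\tau^c)-\Gamma_\ep(\ep^c)\big)+C\tau\Big].
\end{equation}

(ii) If $\eta(r)\le s\le1$, then $J_\ep(r)\le\Gamma_\ep(s)+C\eta(r)/s+o(1)$, where the last term is that of (\ref{eq:wrap}).
\end{lemma}

\begin{proof}
Fix $N$. Write $\eta=\eta(r)$, $L=L(X_1^N)$ and $\hat L=L(Z_1^N)$. Let $g_1=0$, and for $t\ge2$ let $g_t\in[-\frac12,\frac12)^p$ represent $Z_t-f(Z_{t-1})$. Then $g$ and $\hat L$ are functions of $Z$. We have $\|g_t\|\le\|\tilde g_t\|$, and $g_t=\tilde g_t$ unless $\|\tilde g_t\|\ge\frac12$. Hence $\|g_t-\tilde g_t\|\le4\|\tilde g_t\|^2$. By (\ref{eq:res}) and (A3),
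\begin{equation}\label{eq:lin}
g/r=\hat LV+w,\qquad\E\|w\|^2\le C(N\eta^2+1).
\end{equation}

(i) The density of $Z$ is smooth and positive, and solves the heat equation in $r^2$. Its logarithmic gradient is $-\E[V|Z]/r$. De Bruijn's identity on $\T^N$ gives $r\,\partial_rh(Z)=\E\|\E[V|Z]\|^2$, and likewise $r\,\partial_rh(Z|X)\le Np$. For every estimate $\hat V$ based on $Z$, it follows that
\begin{equation}\label{eq:immse}
-r\,\partial_rI(X_1^N;Z_1^N)\le\E\|V-\hat V\|^2 .
\end{equation}
Take $\hat V=(\hat L^\top\hat L+s^2I)^{-1}\hat L^\top g/r$. With $K=s^2(\hat L^\top\hat L+s^2I)^{-1}$, (\ref{eq:lin}) gives
\[
\|V-\hat V\|\le\|KV\|+\frac{\|w\|}{2s},\qquad
\|KV\|^2\le V^\top KV=\min_z\big\{\|V-\hat L^\top z\|^2+s^2\|z\|^2\big\}.
\]
The matrix $\hat L$ depends on $V$, whereas $L$ does not. We therefore insert $z=(LL^\top+s^2I)^{-1}LV$, the minimizer for $L$, and obtain
\[
\|KV\|^2\le2s^2V^\top(L^\top L+s^2I)^{-1}V+2\sum_{t<N}\|Df(Z_t)-Df(X_t)\|^2\|z_{t+1}\|^2 .
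\]
Given $X$, the vector $z$ is centred Gaussian with covariance at most $I/4s^2$. By (A3) and the Cauchy--Schwarz inequality, each term of the last sum has mean at most $Cr^{2\alpha}/s^2$. Consequently
\[
\E\|V-\hat V\|^2\le4\,\E\sum_i\frac{s^2}{\sigma_i(L)^2+s^2}+\frac{C(N\eta^2+1)}{s^2}.
\]
Choose $s=\eta^c$, so that $\eta^2/s^2\le\eta$. Integrate (\ref{eq:immse}) over $\ep/\tau\le r\le\tau^{1/\alpha}$, divide by $N$, and let $N\to\infty$. Since $\int s^2(\sigma^2+s^2)^{-1}d\kappa_\ep=s\Gamma_\ep'(s)$, we get
\[
J_\ep(\ep/\tau)-J_\ep(\tau^{1/\alpha})\le\int_{\ep/\tau}^{\tau^{1/\alpha}}\big[4\eta^c\,\Gamma'_\ep(\eta^c)+C\eta\big]\frac{dr}r .
\]
On this interval $\eta$ decreases from $\tau$ to $\ep^{\alpha/(1+\alpha)}\ge\ep$, and then increases back to $\tau$. On the two pieces, $dr/r$ equals $|d\eta|/\eta$ and $d\eta/(\alpha\eta)$, respectively. This proves (\ref{eq:drop}).

(ii) Put $\Sigma=\hat L\hat L^\top+s^2I$. Its leading $t\times t$ blocks depend only on $Z_1^{t-1}$. For $t\ge2$, assign to $g_t/r$ its conditional density given $g_1^{t-1}/r$ under $N(0,\Sigma)$. This defines a subprobability density for $Z_t$ given $Z_1^{t-1}$. Assign the uniform density to $Z_1$. Gibbs' inequality gives
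\[
h(Z_1^N)\le\tfrac{Np}2\log(2\pi r^2)+\tfrac12\E\log\det\Sigma+\tfrac12\E\|\Sigma^{-1/2}g/r\|^2+O(1),
\]
where $O(1)$ does not depend on $N$. By (\ref{eq:lin}), $\|\Sigma^{-1/2}g/r\|\le\|V\|+\|w\|/s$. So the third term contributes at most $p/2+C\eta/s$ per sample in the limit.

The function $\frac12\log(\sigma^2+s^2)$ is $1/2s$-Lipschitz in $\sigma$. By Mirsky's inequality, $\sum_i|\sigma_i(\hat L)-\sigma_i(L)|$ is at most the trace norm of $\hat L-L$, whose mean is at most $CNr^\alpha$. The second term is therefore at most $G_N^\ep(s)+CN\eta/s$. Subtract $h(Z|X)$, divide by $N$, and use (\ref{eq:wrap}).
\end{proof}

For $c>0$ define
\[
\Delta(c)=\limsup_{\ep\to0}\big[\Lambda-\Gamma_\ep(\ep^c)\big].
\]
It is nonnegative, because eventually $\Gamma_\ep(\ep^c)\le\Gamma_\ep(s)\to\Gamma_0(s)$ for each $s>0$. It depends only on the Jacobians along noisy orbits. We can now state the main result.

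\begin{theorem}(Complete curves)\label{th:all}
Suppose (A1)--(A3) hold. The following are equivalent.

(a) $\Delta(c)/c\to0$ as $c\downarrow0$.

(b) Both expansions in (\ref{eq:main}) hold uniformly in $D>0$.

(c) $R_\ep(\ep)\to\Lambda$.

\noi If they hold, then $R_0(0+)=h_\mu(f)=\Lambda$, and $r_\ep^c(D)-R_0(D)\to0$ whenever $D/\ep^2\to\infty$.
\end{theorem}

\begin{proof}
Assume (a). We prove (b) and the last assertions in four steps.

\emph{Step 1: the plateau.} By (\ref{eq:J}) and Theorem~\ref{th:noise}, $\liminf J_\ep(\ep/\tau)\ge\cR(p/\tau^2)\ge\Lambda$. Letting $\ep\to0$ in (\ref{eq:drop}) gives
\[
\liminf_{\ep\to0}J_\ep(\tau^{1/\alpha})\ge\Lambda-\Big(1+\frac1\alpha\Big)\Big[\frac4c\big(\Gamma_0(\tau^c)-\Lambda+\Delta(c)\big)+C\tau\Big].
\]
Let $\tau\to0$, using Lemma~\ref{lem:spec}, and then let $c\to0$. The result is
\begin{equation}\label{eq:plateau}
\liminf_{r\to0}\ \liminf_{\ep\to0}J_\ep(r)\ge\Lambda .
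\end{equation}

\emph{Step 2: causal codes at fixed $D$.} Let $D'<D$. For large $n$, take a kernel for $(X_1^0,\ldots,X_n^0)$ that is admissible at level $D'$ and has information $I=nR_0(D')+o(n)$. The source block is a function of $X_1^0$. The strong functional representation lemma \cite{le} writes the reproduction as a function of $X_1^0$ and an independent variable $S$, with $H(Y_1^n|S)\le I+\log(I+1)+O(1)$.

A mixture of finitely many values of $S$ has the same mean entropy and mean distortion. Each value gives a quantizer of $X_1^0$. With an arbitrarily small increase in both quantities, we may take these quantizers to have finitely many cells with $\mu$-null boundaries. Time-share them over the blocks of $X^\ep$, applying each to the first sample of its block. This is a causal code, and its entropy and distortion per block converge to their noiseless values. Letting $n\to\infty$ and $D'\uparrow D$ gives
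\begin{equation}\label{eq:up}
\limsup_{\ep\to0}r^c_\ep(D)\le R_0(D).
\end{equation}
By (\ref{eq:J}) and (\ref{eq:up}), $R_0(D)\ge\liminf J_\ep(r)-D/2r^2$. Let $D\to0$ and then $r\to0$. Now (\ref{eq:plateau}) and (\ref{eq:ruelle}) give $R_0(0+)=h_\mu(f)=\Lambda$.

\emph{Step 3: converse at fixed $D$.} Let $Y$ be admissible with $N=kn$, and let superscript $(j)$ denote block $j$. Since $h(Z|Y)\le\sum_jh(Z^{(j)}|Y^{(j)})$ and the additive channel is memoryless,
\[
I(X;Y)\ge I(Z;Y)\ge\sum_jI(Z^{(j)};Y^{(j)})+I(X_1^N;Z_1^N)-k\,I(X_1^n;Z_1^n).
\]
For fixed $n,r$ and small $\ep$, we can draw a noiseless block given $Z^{(j)}$, with mean square distance at most $4pr^2$ per sample from it. Data processing, Minkowski's inequality and convexity of $R_0$ then give
\[
R_\ep(D)\ge R_0\big((\sqrt D+2r\sqrt p)^2\big)+J_\ep(r)-\tfrac1nI(X_1^n;Z_1^n).
\]
As $\ep\to0$ the density of $Z_1^n$ converges uniformly, so the last information converges to its noiseless value. As $n\to\infty$ that value, divided by $n$, tends to $J_0(r)$. By (\ref{eq:ruelle}) and (\ref{eq:J}), $J_0(r)\le\Lambda$. Let $r\to0$ and use (\ref{eq:plateau}) to get $\liminf R_\ep(D)\ge R_0(D)$. With (\ref{eq:up}), all three rate functions converge to $R_0$, locally uniformly on $(0,\infty)$.

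\emph{Step 4: uniformity.} Let $D_\ep>0$ be arbitrary. Pass to a subsequence on which $D_\ep$ and $D_\ep/\ep^2$ converge in $[0,\infty]$.

If $D_\ep/\ep^2$ stays bounded, then $R_0(D_\ep)\to\Lambda$, and (\ref{eq:main}) follows from Theorem~\ref{th:noise} or Theorem~\ref{th:away}(i).

Otherwise $\cR(D_\ep/\ep^2)$ and $\cR^{na}(D_\ep/\ep^2)$ tend to $\Lambda$. It remains to show that $R_\ep(D_\ep)$ and $r_\ep^c(D_\ep)$ equal $R_0(D_\ep)+o(1)$. If $D_\ep$ has a positive limit, this is Step 3, all rates being zero for $D\ge p/4$. If $D_\ep\to0$, Theorem~\ref{th:noise} and monotonicity give $\limsup R_\ep(D_\ep)\le\Lambda$, while Step 3 gives $\liminf R_\ep(D_\ep)\ge R_0(0+)=\Lambda$. Theorem~\ref{th:away}(ii) transfers this limit to $r^c_\ep$.

\emph{(b) implies (c).} Taking $D=\ep^2$ and comparing with Theorem~\ref{th:noise} gives $R_0(0+)=\Lambda$. Taking $D=\ep$ then gives (c).

\emph{(c) implies (a).} Let $r=\sqrt{\ep/p}$, so that $\eta(r)\le C\ep^{\alpha/2}$. For $c<\alpha/2$, (\ref{eq:J}) and Lemma~\ref{lem:den}(ii) give $R_\ep(\ep)\le J_\ep(r)\le\Gamma_\ep(\ep^c)+o(1)$. Hence $\Delta(c)=0$.
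\end{proof}

\begin{remark}
In the codes of Theorem~\ref{th:away}(ii) and of Step 2 above, the first sample of a block determines the reproduction of the whole block. Its index can be sent at once by a prefix code conditioned on the earlier indices, at an extra cost of at most $\log2$ per block. The conclusions about $r_\ep^c$ therefore hold also for zero-delay variable-length codes that are silent during the rest of each block.
\end{remark}

\section{Applications via Examples}

We now verify the condition of Theorem~\ref{th:all} for several classes of maps, and then evaluate the RL.

\subsection{Volume-Preserving and Hyperbolic Maps: Complete Curves}

\begin{theorem}(Sufficient conditions)\label{th:suff}
Suppose (A1)--(A3) hold. Each of the following implies all the conclusions of Theorem~\ref{th:all}.

{\bf (E1)} For some $\beta>0$, $X_0^\ep$ and $X_0^0$ can be coupled so that $\Pr\{d(X_0^\ep,X_0^0)>\ep^\beta\}\to0$.

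{\bf (E2)} The map $f$ is expanding or is an Anosov diffeomorphism.

\noi In particular, they hold for every $C^{1+\alpha}$ map that preserves Lebesgue measure.
\end{theorem}

\begin{proof}
Assume (E1), with $\beta\le\frac12$ without loss of generality. Put $\gamma=\beta/(8\log a)$ and $n=\lceil\gamma\log(1/\ep)\rceil$. Let $c<\alpha\beta/2$, $s=\ep^c$ and $u=c/\gamma$, so that $\frac1n\log(1/s)\to u$. For $t\le2n$,
\[
d(X_t^\ep,X_t^0)\le a^{2n}\Big(d(X_0^\ep,X_0^0)+\ep\max_{1\le i\le2n}\|W_i\|\Big),
\]
and the right side is at most $\ep^{\beta/2}$ with probability tending to one. On that event $\|L_m^\ep-L_m^0\|\le C\ep^{\alpha\beta/2}=o(s)$ for $m\le2n$. Off it, the log-determinants defining $G_m^\ep(s)$ and $G_m^0(s)$ lie in $[0,Cn]$. Since $\frac12\log(\sigma^2+s^2)$ is $1/2s$-Lipschitz, $G_m^\ep(s)=G_m^0(s)+o(n)$. By (\ref{eq:incr}),
\begin{equation}\label{eq:two}
\Gamma_\ep(s)\ge\tfrac1n\big[G_{2n}^0(s)-G_n^0(s)\big]-o(1).
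\end{equation}
Apply (\ref{eq:corner}) at length $2n$ to the pair $(0,s)$. Fatou's lemma gives
\[
\liminf\tfrac1nG^0_{2n}(s)\ge\int\sum_i(2\lambda_i-u)^+d\mu .
\]
Apply it at length $n$ to the pair $(s,s')$ with $s'$ fixed, and use $G_n^0(s')\le n\Gamma_0(s')$. This gives
\[
\limsup\tfrac1nG^0_n(s)\le\Gamma_0(s')-\Lambda+\int\sum_i(\lambda_i-u)^+d\mu .
\]
Let $s'\to0$. The difference $(2\lambda-u)^+-(\lambda-u)^+$ is nonnegative, and equals $\lambda$ when $\lambda\ge u$. Thus (\ref{eq:two}) yields
\[
\Delta(c)\le\int\sum_i\lambda_i\mathbf 1\{0<\lambda_i<u\}\,d\mu\le\frac c\gamma\sum_i\mu\{0<\lambda_i<c/\gamma\}=o(c).
\]

Assume (E2), and take $n=\lceil\log^2\ep\rceil$. By (\ref{eq:incr}) and (\ref{eq:corner}),
\begin{equation}\label{eq:fin}
\Gamma_\ep(\ep^c)\ge\tfrac1n\E\sum_i\log^+b_{i,n}^\ep-o(1).
\end{equation}
If $f$ is expanding, the sum is at least $\sum_{t<n}\log|\det A_t^\ep|$, and $\int\log|\det Df|\,d\mu_\ep\to\Lambda$.

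If $f$ is Anosov, let $j^u$ be its unstable Jacobian. It is continuous and $\int\log j^u\,d\mu=\Lambda$. Given $\tau>0$, choose a strictly invariant unstable cone field so thin that, on planes of the unstable dimension inside it, the logarithmic Jacobian is within $\tau$ of $\log j^u$. The cones are preserved along any sequence whose jumps are small enough. With probability tending to one this applies to $X_1^\ep,\ldots,X_n^\ep$. The sum in (\ref{eq:fin}) is then at least $\sum_{t<n}\log j^u(X_t^\ep)-n\tau$. In both cases $\Delta(c)=0$.

If $f$ preserves Lebesgue measure, then every $\mu_\ep$ is Lebesgue measure, so (A2) and (E1) hold.
\end{proof}

For example, (\ref{eq:main}) holds for the standard map
\[
(x,y)\mapsto(x+y+k\sin2\pi x,\ y+k\sin2\pi x)
\]
at every value of $k$, whatever the proportion of regular and chaotic orbits.

\begin{remark}
Condition (E1) holds if $\mu_\ep\to\mu$ in total variation, or in Wasserstein distance at a polynomial rate in $\ep$. Under (A1)--(A3), such zero-noise limits therefore satisfy the entropy formula $h_\mu(f)=\Lambda$. For volume-preserving diffeomorphisms this is Pesin's theorem \cite{pesin}, which the proof does not use. Other conditions under which zero-noise limits satisfy the formula are given in \cite{cy}. Conversely, by Theorem~\ref{th:all}, the uniform expansions (\ref{eq:main}) cannot both hold if $\mu$ violates it.
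\end{remark}

\subsection{Closed Form Solution and Rate Loss}

\begin{theorem}(Closed form)\label{th:closed}
Suppose (A1) and (A2) hold. For $\nu>0$ put
\[
q_i(x)=\frac{2\nu}{1+\sqrt{1+4\nu\,\sigma_i(Df(x))^2}} .
\]
If $\nu\le1$, or if $\sigma_p(Df)\ge1$ $\mu$-almost everywhere, then
\[
\cR^{na}(\delta)=\frac12\int\sum_{i=1}^p\log\frac{\nu}{q_i^2}\,d\mu\qquad\text{at}\qquad\delta=\int\sum_{i=1}^pq_i\,d\mu .
\]
\end{theorem}

\begin{proof}
The convex function $\Psi(A,P)+\tr P/2\nu$ is stationary where $P+PA^\top AP=\nu I$. This equation is solved by the matrix with the eigenvectors of $A^\top A$ and eigenvalues $q_i$, and its cost is as stated. It remains to check the matrix constraint in (\ref{eq:Rna}). If $\nu\le1$, then $P_1\preceq I$. If all singular values are at least one, then $q_i\le\sqrt\nu$. The eigenvalues of $A_0P_0A_0^\top+I$ are $\nu/q_i\ge\sqrt\nu$, so this matrix dominates $P_1$.
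\end{proof}

\noi{\bf RL at Small Distortion.} Since $\kappa$ is supported in $[0,1+a]$, we have $\cR(\delta)=\frac p2\log(p/\delta)$ for $\delta\le p/(1+a)^2$. Expanding Theorem~\ref{th:closed} in $\nu$ gives
\[
\mathcal L(\delta)=\frac{\delta}{2p}\int\tr(Df^\top Df)\,d\mu+O(\delta^2).
\]
Thus the RL is positive for small $\delta$ unless $Df=0$ $\mu$-almost everywhere.

\noi{\bf RL for Expanding Circle Maps.} Let $p=1$ and $|f'|\ge m>1$. Then $\|L_n^0\xi\|\ge(m-1)\|\xi\|$ whenever $\xi_n=0$, so at most one singular value of $L_n^0$ is below $m-1$. Hence $\delta_*\le(m-1)^{-2}$, and the classical limit reaches the plateau $\Lambda=\int\log|f'|\,d\mu$ at a finite multiple of the noise variance. The nonanticipative limit never reaches it. For $\delta\ge\delta_*$, Theorem~\ref{th:closed} gives
\[
\mathcal L(\delta)=\frac12\int\log\Big(1+\frac1{f'^2q_1}\Big)d\mu>0 .
\]
For the doubling map, $\delta_*=\frac13$ and $\mathcal L(\delta)=\frac12\log(1+\frac1{4\delta})$ on this range, in agreement with the formulas for unstable linear sources \cite{ha,tkpm}.

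\end{document}
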